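\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\CA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CI}{\mathcal I}
\newcommand{\CN}{\mathcal N}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\indi}{\mathbf 1}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
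\newtheorem{Algorithm}[thm]{Algorithm}

\begin{document}

\title[Sensor evaluations in partially observed control]{Sensor evaluation complexity of partially observed optimal control of the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 93E11, 60H15, 65Y20, 65C05}
\keywords{Partially observed optimal control, stochastic heat equation, information-based complexity, lower bounds, dual effect}

\begin{abstract}
We ask how often a numerical method must evaluate the observation function, or sensor, to produce an $\e$-optimal control for a partially observed stochastic heat equation on an interval. The dynamics are linear, the cost is quadratic, and the additive noise has covariance $(-\Delta)^{-\beta}$. The error is the worst case over $\rr^d$-valued sensors that are bounded by one together with their first derivative. Only evaluations are counted. For controls with values in the unit ball of the Besov space $B^s_{2,\infty}$, $s\ge2$, we prove that polynomially many evaluations suffice if and only if $\beta\le s+1$. For $\beta>s+1$, the logarithm of the minimal number has exact order $\e^{-\min\{2(\beta-s-1),1\}/(s+2)}$. For unconstrained controls the lower bound holds with $s=2$. In that case, if $\beta\ge7/2$, every randomized adaptive method with $N$ evaluations has worst-case error at least $c(\log N)^{-4}$, and the exponent $4$ is optimal. The lower bound applies to the particle filter and stochastic gradient method of Bao, Cao, and Qian.
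\end{abstract}
\maketitle

\section{Introduction}

Fix a horizon $T>0$, let $H=L^2(0,\pi)$, and let $A=\Delta$ be the Dirichlet Laplacian. We study the controlled stochastic heat equation
\begin{equation}\label{state}
dX(t)=[AX(t)+u(t)]\,dt+(-A)^{-\beta/2}dW(t),\qquad X(0)=0,
\end{equation}
where $W$ is a cylindrical Wiener process with identity covariance and $u$ takes values in a closed convex set $\CU\subset H$. The parameter $\beta\ge0$ measures the spatial smoothness of the noise. The noise is white for $\beta=0$ and has nuclear covariance for $\beta>1/2$. The controller sees only
\begin{equation}\label{obs}
dY(t)=h(X(t))\,dt+dB(t),\qquad Y(0)=0\in\rr^d .
\end{equation}
We call the bounded function $h:H\to\rr^d$ the \emph{sensor}.

As usual, we start from a reference probability $\PP$ under which $Y$ is a Brownian motion independent of $W$. For a control $u$ adapted to the observations, put
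\begin{equation}\label{M}
\frac{d\QQ^{h,u}}{d\PP}=M:=\exp\Big\{\int_0^T\qv{h(X(t)),dY(t)}-\frac12\int_0^T|h(X(t))|^2dt\Big\}.
\end{equation}
Under $\QQ^{h,u}$, the processes $W$ and $B$ are independent Wiener processes. Writing $\EE^{h,u}$ for the corresponding expectation, the cost and the optimal value are
\begin{equation}\label{cost}
J_h(u)=\frac12\EE^{h,u}\Big[\int_0^T\big(|X(t)|^2+\nu|u(t)|^2\big)dt+|X(T)|^2\Big],\qquad V(h)=\inf_uJ_h(u).
\end{equation}
Our main interest is $\nu=1$, but we also treat $\nu=0$.

Bao, Cao, and Qian \cite{BCQ25} proved a stochastic maximum principle for partially observed stochastic partial differential equations (SPDEs). From it they built an algorithm, FE-PF-SGD, that combines finite elements, a particle filter, and stochastic gradient descent. They left its convergence for future study. Their first test problem \cite[Example 5.1]{BCQ25} has the form \eqref{state}--\eqref{cost} with $\nu=1$, up to the normalization of the interval and the noise. The sensor is the only nonlinear ingredient of this model, and the algorithm uses it only through values of $h$ and $\nabla h$ at finitely many states. To find out how far such a method can be improved, we pose the following question.

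\medskip
\noindent\textbf{Problem}: find the least number $N(\e)$ of evaluations of $(h,\nabla h)$ with which some algorithm produces a control $u$ satisfying $J_h(u)\le V(h)+\e$, for every sensor with $|h|\le1$ and $\|\nabla h\|\le1$.
\medskip

Earlier numerical work concerns particular schemes. The combination of particle filtering and stochastic gradients is due to Archibald et al.\ \cite{ABYZ20}. Liang et al.\ \cite{LSAB24} analyzed it in finite dimensions, on a fixed time grid and under a strong convexity hypothesis. Cao, Qian, and Yin \cite{CQY25} extended the SPDE algorithm to correlated noise. Lauri\`ere, Tan, and Yang \cite{LTY26} proved convergence of weighted particle approximations for finite-dimensional states. A basic difficulty for all such schemes is the \emph{dual effect}: the control changes the quality of later observations \cite{BT74}. Maynard-Zhang et al.\ \cite{MZ26} recently quantified the resulting gaps between open-loop, certainty equivalent, and optimal policies.

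Bounds for arbitrary algorithms belong to information-based complexity \cite{TWW88}, and the results closest to ours concern fully observed, finite-dimensional Markov decision processes. Chow and Tsitsiklis \cite{CT89} proved a curse of dimensionality for deterministic algorithms. Rust \cite{Rus97} removed it by sampling when the transition densities are uniformly bounded and regular, a hypothesis whose strength is examined in \cite{Bra22}. Belomestny \cite{Bel26} determined sharp polynomial exponents, and a phase transition, for planning with a simulator whose transitions may have a moving atom. In infinite dimensions, Creutzig et al.\ \cite{CDMR09} showed that integrating Lipschitz functionals against typical Gaussian measures has a logarithmic deterministic rate, while randomization gives an algebraic rate. We know of no published bounds on $N(\e)$ for a partially observed SPDE.

We make two contributions. First, suppose that the control is restricted to the unit ball of the Besov space $B^s_{2,\infty}$, with $s\ge2$ if $\nu=1$ and $s>0$ if $\nu=0$. We prove that
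\begin{equation}\label{phases}
\begin{array}{ll}
N(\e)\le\e^{-K} &\text{ if }0\le\beta\le s+1,\\[2pt]
\log N(\e)\asymp\e^{-2(\beta-s-1)/(s+2)} &\text{ if }s+1<\beta<s+3/2,\\[2pt]
\log N(\e)\asymp\e^{-1/(s+2)} &\text{ if }\beta\ge s+3/2 .
\end{array}
\end{equation}
Thus smoother noise, which makes \eqref{state} easier to simulate, makes the control problem exponentially harder, even for randomized algorithms. Second, for $\nu=1$ and unconstrained controls, the lower bounds remain true with $s=2$. For $\beta\ge7/2$ we match that bound on $\log N(\e)$ up to a factor $\log(1/\e)$.

The threshold comes from comparing two lengths. At frequency $n$, a control of size $n^{-s}$ displaces the state by $n^{-s-2}$, while the noise moves each coordinate by about $n^{-\beta-1}$. If $\beta>s+1$, the controller can cheaply hold the state in a narrow cone that the noise almost never visits. We make the sensor slightly more informative in one such cone, which then has to be found. If $\beta\le s+1$, evaluations along uncontrolled paths reveal enough. This does not follow from Girsanov's theorem, since controlled and uncontrolled path laws can be mutually singular as soon as $\beta\ge s$. We instead expand $M$ into terms that each involve few time points, and change measure in each term separately.

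Section \ref{sec:pre} states the results and proves two comparison lemmas. Section \ref{sec:low} proves the lower bound. Section \ref{sec:dis} develops the expansion of the likelihood, and Section \ref{sec:alg} gives the algorithms behind the upper bounds. Section \ref{sec:con} lists what remains open.

\section{Preliminaries and main results}\label{sec:pre}

\subsection{Notation and assumptions}
Let $\{e_k\}_{k\ge1}$ be the orthonormal sine basis, so that $Ae_k=-k^2e_k$, and write $x_k=\qv{x,e_k}$. For $j\ge0$, \emph{band} $j$ consists of the integers $k$ with $2^{j-1}<k\le2^j$. Let $\Pi_j$ be the orthogonal projection onto these modes, and let $P_l=\Pi_0+\dots+\Pi_l$. The unit ball of $B^s_{2,\infty}$ is understood in the spectral sense:
\[
\CU_s=\{x\in H:\ |\Pi_jx|\le2^{-js}\text{ for all }j\ge0\}.
\]
It limits the amplitude of the actuator in each band.

\begin{ass}
One of the following holds.
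\begin{itemize}
\item[(H1)] $\CU=\CU_s$, and either $\nu=1$ and $s\ge2$, or $\nu=0$ and $s>0$.
\item[(H2)] $\CU=H$ and $\nu=1$. In this case we set $s=2$.
\end{itemize}
\end{ass}

The positive constants $c,K$ depend only on $T,d,\beta,s,\nu$ and may change between occurrences. The symbols $\EE$ and $\|\cdot\|_p$ refer to $\PP$.

To allow randomization, the probability space carries a seed $\varsigma$, uniform on $[0,1]$ and independent of $(W,Y)$. Let $\CG_t$ be the augmented filtration generated by $\varsigma$ and $Y$. A control is \emph{admissible} if it is $\CU$-valued, $\CG_t$-progressive, and $\int_0^T|u|^2dt<\infty$ a.s. Conditioning on $\varsigma$ shows that controls which ignore the seed give the same value $V(h)$.

Let $\CH$ be the class of $C^1$ maps $h:H\to\rr^d$ with $|h|\le1$ and $\|\nabla h\|\le1$. An \emph{algorithm with $N$ evaluations} successively chooses points $x^1,\dots,x^N\in H$ and receives $(h(x^i),\nabla h(x^i))$. Each point is a measurable function of $\varsigma$, the path $Y$, and the previous answers. The output $u^h$ is a measurable function of time, $\varsigma$, $Y$, and all answers. These functions do not depend on $h$, and $u^h$ must be admissible for every $h\in\CH$. Online methods, which choose their points while observing the plant, are thus included. The \emph{error} of the algorithm is
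\[
\sup_{h\in\CH}\big[J_h(u^h)-V(h)\big].
\]
We denote by $N(\e)$ the least $N$ for which some algorithm has error at most $\e$. Arithmetic and random numbers are free.

\subsection{Main results}
For $\beta>s+1$, put
\[
\delta=\min\{2(\beta-s-1),\,1\}.
\]

\begin{thm}\label{thm:main}
Let {\rm(H1)} hold, and let $\e>0$ be sufficiently small.
\begin{itemize}
\item[(i)] If $0\le\beta\le s+1$, then $N(\e)\le\e^{-K}$.
\item[(ii)] If $\beta>s+1$, then $c\,\e^{-\delta/(s+2)}\le\log N(\e)\le K\e^{-\delta/(s+2)}$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:free}
Let {\rm(H2)} hold, and let $\e>0$ be sufficiently small. If $\beta>3$, then
\[
\log N(\e)\ge c\,\e^{-\min\{(\beta-3)/2,\,1/4\}}.
\]
If $\beta\ge7/2$, then also $\log N(\e)\le K\e^{-1/4}\log(1/\e)$.
\end{thm}

The upper bounds use only values of $h$, at points chosen in advance. The lower bounds use $C^\infty$ sensors with one nonzero component that depend on finitely many modes.

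\begin{rem}
For $\beta\ge s$, the constant control $u=\sum_j2^{-js}e_{2^j}\in\CU_s$ has $\sum_kk^{2\beta}u_k^2=\infty$. By the Cameron--Martin theorem, its path law is singular to the uncontrolled one. The polynomial range therefore extends one full derivative past the range of Girsanov's theorem.

There is also a link with Hamilton--Jacobi--Bellman equations. Let $Q_t$ be the covariance of the uncontrolled state. For $\beta>s$, the quantity $\sup_{x\in\CU_s}|Q_t^{-1/2}e^{tA}x|$ has order $t^{-(1+\beta-s)/2}$ as $t\to0$. It is integrable exactly when $\beta<s+1$. Apart from the endpoint, our threshold thus agrees with the smoothing condition used to construct mild solutions of those equations \cite{FGS17,GM17}. We do not use that theory.
\end{rem}

\subsection{A reference example}
Run FE-PF-SGD \cite{BCQ25} on \eqref{state}--\eqref{cost} under (H2), with $N_T$ time steps, $S$ particles, and $N_{\rm SGD}$ gradient iterations per time step. It evaluates $h$ or $\nabla h$ at no more than
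\[
N=(N_T+1)\big(S+(N_T+1)N_{\rm SGD}\big)
\]
points. If $\beta\ge7/2$, Proposition \ref{prop:low} below shows that its error is at least $c(\log N)^{-4}$, whatever the mesh and the learning rates. No change of filter or optimizer can give an algebraic rate uniformly over $\CH$.

\subsection{Comparison of sensors}
The solution of \eqref{state} is $X^u=Z+v^u$, where
\[
Z_k(t)=k^{-\beta}\int_0^te^{-k^2(t-r)}dW_k(r),\qquad v^u(t)=\int_0^te^{(t-r)A}u(r)\,dr .
\]
The law of $Z$ is the same under $\PP$ and under every $\QQ^{h,u}$. Under $\PP$ it is independent of $(Y,u)$. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and define
\[
q(u)=\frac\nu2\int_0^T|u|^2dt+\frac12\int|v^u|^2d\mu,\qquad
\CC(u)=\frac\nu2\int_0^T|u|^2dt+\frac12\int|X^u|^2d\mu .
\]
Then $J_h(u)=\EE^{h,u}\CC(u)$ and $\CC(u)\le2\CC(0)+2q(u)$. With $J^\circ=\EE\,\CC(0)$, every control of finite cost satisfies
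\begin{equation}\label{split}
J_h(u)=J^\circ+\EE^{h,u}\Big[q(u)+\int\qv{Z,v^u}\,d\mu\Big].
\end{equation}

The processes $Z_k$ are independent and Gaussian. They satisfy $\EE Z_k(t)^2\le k^{-2\beta-2}$ and $\EE|Z_k(t)-Z_k(t')|^2\le K\min\{|t-t'|,k^{-2}\}$. Hence, for $p\ge2$,
\begin{equation}\label{Z}
\|(I-P_l)Z(t)\|_p\le K\sqrt p\,2^{-l(\beta+1/2)},\qquad \|Z(t)-Z(t')\|_p\le K\sqrt p\,|t-t'|^{1/4}.
\end{equation}
A chi-square variable with $n$ degrees of freedom exceeds $8n$ with probability at most $e^{-n}$. So for each $t$ and each $n=2^b$,
\begin{equation}\label{chi}
\PP\big(|\Pi_jZ(t)|\le K\sqrt n\,2^{-j(\beta+1)}\text{ for all }j\le b\big)\ge1-e^{-n}.
\end{equation}
Since $4^{j-1}\le k^2\le4^j$ in band $j$, under (H1) we also have the pathwise bounds
\begin{equation}\label{v}
|\Pi_jv^u(t)|\le4\cdot2^{-j(s+2)},\qquad |v^u(t)-v^u(t')|\le K|t-t'|,\qquad q(u)\le K .
\end{equation}

In the next two lemmas, $h$ and $h'$ are Borel sensors bounded by one. For such sensors, $\EE M^p\le e^{(p^2+|p|)T/2}$ for every real $p$.

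\begin{lem}\label{lem:stab}
Let $u,u'$ be admissible and $D=\int_0^T|h(X^u)-h'(X^{u'})|^2dt$. For every $\xi\in L^4(\PP)$,
\[
|\EE^{h,u}\xi-\EE^{h',u'}\xi|\le K\|\xi\|_4(\EE^{h,u}D)^{1/2}\le K\|\xi\|_4\|D\|_2^{1/2}.
\]
\end{lem}

\begin{proof}
Let $M,M'$ be the two densities. The squared Hellinger distance is bounded by the relative entropy, so
\[
\|\sqrt M-\sqrt{M'}\|_2^2\le\EE^{h,u}\log(M/M')=\tfrac12\EE^{h,u}D .
\]
Now use $\EE|\xi(M-M')|\le\|\xi\|_4\|\sqrt M+\sqrt{M'}\|_4\|\sqrt M-\sqrt{M'}\|_2$ and $\EE^{h,u}D\le\|M\|_2\|D\|_2$.
\end{proof}

Under (H2), the cost of a nearly optimal control need not lie in $L^4$. We repair this by stopping, with an argument in the manner of Garsia's lemma \cite{Gar73}.

\begin{lem}\label{lem:transfer}
There is a constant $K_0$ such that $V(h)=\inf\{J_h(u):\|q(u)\|_4\le K_0\}$ for every $h$. Moreover, every admissible $u$ satisfies
\begin{equation}\label{transfer}
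V(h')\le J_h(u)+K\Big\|\int_0^T|(h-h')(X^u(t))|^2dt\Big\|_2^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Under (H1), use \eqref{v} and Lemma \ref{lem:stab} with $\xi=\CC(u)$ and $u'=u$. So assume (H2) and $J_h(u)<\infty$.

Let $R(t)$ be the diagonal operator whose entries solve $R_k'=2k^2R_k+R_k^2-1$, $R_k(T)=1$. Then $0\le R_k\le1$. Put $\alpha=u+Rv^u$. The map $u\mapsto\alpha$ is a nonanticipating bijection of the admissible controls, inverted by solving $v'=(A-R)v+\alpha$. The product rule for $R_kv_k^2$ and $R_kv_kZ_k$, together with \eqref{split}, gives
\begin{equation}\label{square}
q(u)=\frac12\int_0^T|\alpha|^2dt,\qquad
J_h(u)=J^\circ+\EE^{h,u}\int_0^T\Big(\frac12|\alpha|^2+\qv{\alpha,RZ}\Big)dt .
\end{equation}

For $r\ge0$, let $\sigma_r=T\wedge\inf\{t:\int_0^t|\alpha|^2\ge r\}$, and let $u^r$ correspond to $\alpha\indi_{[0,\sigma_r]}$. The whole path $u^r$ is $\CG_{\sigma_r}$-measurable, and it agrees with $u$ up to $\sigma_r$. The density process is a $\PP$-martingale for the filtration $\CG_t\vee\sigma(W)$. Hence $\QQ^{h,u^r}$ and $\QQ^{h,u}$ agree on $\CG_{\sigma_r}\vee\sigma(W)$, and likewise for $h'$. In particular,
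\begin{equation}\label{same}
J_h(u^r)=\EE^{h,u}\CC(u^r),\qquad J_{h'}(u^r)=\EE^{h',u}\CC(u^r),
\end{equation}
and $J_h(u^r)$ is given by \eqref{square} with the integral stopped at $\sigma_r$. It follows that $r\mapsto J_h(u^r)$ is continuous and tends to $J_h(u)$ as $r\to\infty$.

Given $\eta>0$, choose $r_1$ with $J_h(u^{r_1})\le J_h(u)+\eta$, and let $r_0$ minimize $J_h(u^r)$ on $[0,r_1]$. Put $F=2q(u^{r_0})\le r_0$ and $\zeta=\int_0^T|Z|^2dt$. For $r\le r_0$ we have $\int_{\sigma_r}^{\sigma_{r_0}}|\alpha|^2dt=(F-r)_+$. Therefore
\[
0\ge J_h(u^{r_0})-J_h(u^r)\ge\EE^{h,u}\big[\tfrac14(F-r)_+-\zeta\indi_{\{F>r\}}\big].
\]
Multiplying by $r^6$ and integrating over $[0,r_0]$ gives $\EE^{h,u}F^8\le32\,\EE^{h,u}[\zeta F^7]$. By H\"older's inequality, $\EE^{h,u}F^8\le32^8\EE\zeta^8\le K$. Thus $\EE F^4\le(\EE^{h,u}F^8)^{1/2}(\EE M^{-1})^{1/2}\le K$, which proves the first assertion. For \eqref{transfer}, apply Lemma \ref{lem:stab} with $\xi=\CC(u^{r_0})$ and $u'=u$, use \eqref{same}, and let $\eta\to0$.
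\end{proof}

\section{A lower bound for arbitrary algorithms}\label{sec:low}

This section proves the lower bounds of both theorems, in the following form.

\begin{prop}\label{prop:low}
Let {\rm(H1)} or {\rm(H2)} hold, and let $\beta>s+1$. Every algorithm with $N\ge2$ evaluations has error at least $c(\log N)^{-(s+2)/\delta}$.
\end{prop}

Hiding a perturbation in a random direction is a classical device for oracle lower bounds \cite{NY83,TWW88}. Here the perturbation enters neither the dynamics nor the cost. We must show that the information it supplies is worth more than the effort of reaching it.

\subsection{The value of a stronger sensor}
We use only the first component of the sensor and set the others to zero. Let $g=\frac2\pi\arctan$ and
\[
h^a(x)=a\,g(x_1),\qquad 0\le a\le\tfrac12 .
\]

\begin{lem}\label{lem:gain}
The value $V(h^a)$ is the infimum of $J_{h^a}$ over admissible controls with values in $\Pi_0H$. Moreover, $c_0:=V(h^0)-V(h^{1/2})>0$.
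\end{lem}

\begin{proof}
For the sensor $h^a$, the density $M$ depends on $u$ only through $\Pi_0u$. The centered process $(I-\Pi_0)Z$ is $\PP$-independent of $(M,u)$. So \eqref{split} gives
\[
J_{h^a}(u)=J_{h^a}(\Pi_0u)+\EE^{h^a,u}q\big((I-\Pi_0)u\big),
\]
which proves the first assertion. For $a=0$ we have $M=1$, the last term in \eqref{split} has mean zero, and $V(h^0)=J^\circ$.

Now let $h=h^{1/2}$ and $\tau=T/2$. By \eqref{obs},
\[
\EE^{h,0}[Y_1(\tau)Z_1(\tau)]=\frac12\int_0^\tau e^{-(\tau-t)}\EE\big[g(Z_1(t))Z_1(t)\big]dt>0 .
\]
Truncating and rescaling $Y_1(\tau)$, we obtain a $\CG_\tau$-measurable $\xi$ with $|\xi|\le1$ and $\EE^{h,0}[\xi Z_1(\tau)]>0$. Take $u=-\lambda\xi\indi_{(\tau,T]}e_1$ with $0<\lambda\le1$. The law of $(\xi,Z)$ is the same under $\QQ^{h,u}$ and $\QQ^{h,0}$. For $t>\tau$,
\[
v^u(t)=-\lambda\xi(1-e^{-(t-\tau)})e_1,\qquad \EE^{h,0}[\xi Z_1(t)]=e^{-(t-\tau)}\EE^{h,0}[\xi Z_1(\tau)].
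\]
By \eqref{split}, $J_h(u)\le J^\circ-c\lambda+K\lambda^2$, which is less than $J^\circ$ for small $\lambda$.
\end{proof}

\subsection{Sensors with a hidden cone}
Let $n=2^b$ be large, and write $\Pi=\Pi_b$. This band has dimension $n/2$. With constants $c_1,c_2\in(0,1/8]$ to be fixed in Lemma \ref{lem:probe}, set
\[
\rho=c_1n^{-(s+2)},\qquad \gamma=c_2n^{(\delta-1)/2}\le\tfrac18,\qquad w=\frac1{2\lceil2/\rho\rceil}\in\Big[\frac\rho8,\frac\rho4\Big].
\]
Split $[0,1/2]$ into $1/(2w)$ intervals of length $w$. By Lemma \ref{lem:gain} and telescoping, one of them, $[a,a+w]$, satisfies
\begin{equation}\label{pigeon}
V(h^{a+w})\le V(h^a)-2c_0w .
\end{equation}
We fix this $a$. It provides a gain that is linear in $w$, although we have not solved the control problem.

Let $\Theta$ be the set of unit vectors $\theta\in\Pi H$ whose coordinates in band $b$ all equal $\pm\sqrt{2/n}$. Define the cone
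\[
\Gamma_\theta=\{x\in H:\ \qv{x,\theta}>\gamma|\Pi x|\}.
\]
Hoeffding's inequality gives, for every $x\in H$,
\begin{equation}\label{cap}
\frac{\#\{\theta\in\Theta:x\in\Gamma_\theta\}}{\#\Theta}\le e^{-\gamma^2n/4}=e^{-c_2^2n^\delta/4}.
\end{equation}
Fix a smooth $\chi:\rr\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[3,\infty)$, and $|\chi'|\le1$. Put
\[
\psi_\theta(x)=\chi\Big(\frac{\qv{x,\theta}-\gamma|\Pi x|}{\rho}\Big),\qquad
h_\theta(x)=\big(a+w\psi_\theta(x)\big)g(x_1).
\]
The function $\psi_\theta$ vanishes near every point outside $\Gamma_\theta$, including every point with $\Pi x=0$. Hence $h_\theta$ is $C^\infty$ and coincides with $h^a$ near every point outside $\Gamma_\theta$. Also $|h_\theta|\le\frac12$ and $\|\nabla h_\theta\|\le\frac12+2w/\rho\le1$, so $h_\theta\in\CH$.

\begin{lem}\label{lem:probe}
The constants $c_1,c_2$ can be chosen independently of $n$ so that, for all $\theta\in\Theta$,
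\[
V(h_\theta)\le V(h^a)-c_0w+Kw/n .
\]
\end{lem}

\begin{proof}
Consider the constant control $u_\theta=-8\rho A\theta\in\Pi H$. It satisfies $|u_\theta|\le8\rho n^2\le n^{-s}$ and produces the displacement $v_\theta(t)=8\rho(I-e^{tA})\theta$. We have
\begin{equation}\label{hold}
|v_\theta(t)|\le8\rho\ \text{ for all }t,\qquad \qv{v_\theta(t),\theta}\ge6\rho\ \text{ for }t\ge8n^{-2}.
\end{equation}
Since $s\ge2$ when $\nu=1$, we have $\nu n^4\rho\le c_1$. Thus
\[
q(u_\theta)\le32\nu Tn^4\rho^2+32(T+1)\rho^2\le256(2T+1)c_1w .
\]
Fix $c_1$ so that the right side is at most $c_0w$.

By Lemma \ref{lem:gain}, there is an admissible $\Pi_0H$-valued $u'$ with $J_{h^{a+w}}(u')\le V(h^{a+w})+w/n$. The control $u=u'+u_\theta$ is admissible because its two parts lie in different bands. Adding $u_\theta$ does not change the density for the sensor $h^{a+w}$. So \eqref{split} and \eqref{pigeon} give
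\begin{equation}\label{ideal}
J_{h^{a+w}}(u)=J_{h^{a+w}}(u')+q(u_\theta)\le V(h^a)-c_0w+w/n .
\end{equation}

We now compare $h^{a+w}$ and $h_\theta$ along $X^u$. Note that $\Pi X^u=\Pi Z+v_\theta$. By \eqref{hold}, we have $\psi_\theta(X^u(t))=1$ whenever $t\ge8n^{-2}$ and
\begin{equation}\label{good}
|\qv{Z(t),\theta}|\le\rho,\qquad \gamma|\Pi Z(t)|\le\rho .
\end{equation}
The variance of $\qv{Z(t),\theta}$ is at most $Kn^{-2\beta-2}$, and $\delta/2\le\beta-s-1$. So the first condition in \eqref{good} fails with probability at most $2e^{-cn^\delta}$. On the event in \eqref{chi},
\[
\gamma|\Pi Z(t)|\le Kc_2n^{\delta/2-\beta-1}\le Kc_2n^{-s-2}.
\]
Fix $c_2$ so that this is at most $\rho$. The second condition then fails with probability at most $e^{-n}$. The two sensors differ by at most $w$ everywhere and agree where $\psi_\theta=1$. Therefore
\[
\Big\|\int_0^T|(h^{a+w}-h_\theta)(X^u)|^2dt\Big\|_2\le Kw^2\big(n^{-2}+e^{-cn^\delta}\big)\le Kw^2n^{-2}.
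\]
Now combine \eqref{transfer} and \eqref{ideal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Suppose that $N\le\exp(c_2^2n^\delta/8)$. On the reference probability space, run the algorithm with the sensor $h^a$. Let $x^1,\dots,x^N$ be its evaluation points and $\bar X$ the resulting state. These random variables do not depend on $\theta$.

Let $E_\theta$ be the event that some $x^i$ lies in $\Gamma_\theta$. Outside $E_\theta$, induction on $i$ shows that the run with $h_\theta$ chooses the same points and receives the same answers. It therefore has the same control and the same state. Let $X^\theta$ be the state of the run with $h_\theta$, and put $D_\theta=\int_0^T|(h_\theta-h^a)(X^\theta)|^2dt$. Then
\[
D_\theta\le w^2T,\qquad D_\theta\le w^2\Big(T\indi_{E_\theta}+\int_0^T\indi_{\Gamma_\theta}(\bar X(t))\,dt\Big).
\]
Multiply these bounds, average over $\theta$, and apply \eqref{cap}. For some $\theta\in\Theta$ we obtain
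\[
\EE D_\theta^2\le w^4T^2(N+1)e^{-c_2^2n^\delta/4}\le Kw^4n^{-4}.
\]
By \eqref{transfer}, $V(h^a)\le J_{h_\theta}(u^{h_\theta})+Kw/n$. With Lemma \ref{lem:probe}, this gives
\[
J_{h_\theta}(u^{h_\theta})-V(h_\theta)\ge c_0w-Kw/n\ge c\,n^{-(s+2)}
\]
for $n\ge n_0$, where $n_0$ is a constant. The least power of two $n\ge n_0$ with $N\le\exp(c_2^2n^\delta/8)$ is at most $K(\log N)^{1/\delta}$. This proves the proposition.
\end{proof}

The same proof applies if each evaluation returns all derivatives of the sensor.

\section{Space-time discretization of the likelihood}\label{sec:dis}

Throughout this section, (H1) holds, $h\in\CH$, and $0<\e<1/2$. Let $b$ be the least integer with $2^{-b(s+2)}\le\e$, and put
\begin{equation}\label{param}
n=2^b\le2\e^{-1/(s+2)},\qquad m=\lceil16b(s+2)\rceil .
\end{equation}
Thus $2^{-m/16}\le\e$ and $m\le Kb\le K\log(1/\e)$.

\subsection{Discretization of the control}
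Let $\kappa=T2^{-m}$. Let $U_\e$ be the set of points of $\CU_s\cap P_bH$ whose coordinates are multiples of $\e/n$. Let $\CA$ be the set of deterministic $U_\e$-valued paths on $[0,T)$ that are constant on each interval $[i\kappa,(i+1)\kappa)$. Then
\begin{equation}\label{paths}
\log\#\CA\le2^mn\log(3n/\e)\le\e^{-K}.
\end{equation}
Call an admissible control \emph{simple} if it ignores the seed and its paths lie in $\CA$.

\begin{lem}\label{lem:simple}
The infimum of $J_h$ over simple controls is at most $V(h)+K\e$.
\end{lem}

\begin{proof}
Let $u$ be an admissible control that ignores the seed. Set $\bar u=0$ on the first grid interval. On each later interval, let $\bar u$ be the average of $P_bu$ over the preceding interval, with coordinates rounded toward zero to multiples of $\e/n$. Then $\bar u$ is simple and $\int|\bar u|^2dt\le\int|u|^2dt$.

For $k\le n$ we have $\sup_t|\int_0^t(\bar u_k-u_k)dr|\le3\kappa+T\e/n$. Integration by parts bounds $|v_k^{\bar u}-v_k^u|$ by twice this quantity. Using \eqref{v} for the remaining modes, we get
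\[
\sup_t|v^{\bar u}(t)-v^u(t)|\le K\sqrt n\,(\kappa+\e/n)+Kn^{-(s+2)}\le K\e .
\]
Hence $\CC(\bar u)\le\CC(u)+K\e(1+\int|Z|d\mu)$. Lemma \ref{lem:stab} now gives
\[
J_h(\bar u)\le\EE^{h,u}\CC(\bar u)+K\e\le J_h(u)+K\e.\qedhere
\]
\end{proof}

\subsection{A multilevel expansion}
Fix an admissible $u$ and write $X=X^u$. For $l\ge1$, let $\lfloor t\rfloor_l$ be the largest multiple of $T2^{-l}$ not exceeding $t$. Define
\[
X^{(l)}(t)=P_lX(\lfloor t\rfloor_l),\qquad
\Lambda_l=\int_0^T\qv{h(X^{(l)}),dY}-\frac12\int_0^T|h(X^{(l)})|^2dt .
\]
Put $\Lambda_0=0$ and $L_l=\Lambda_l-\Lambda_{l-1}$. This is the telescoping used in multilevel Monte Carlo \cite{Gil08}. We expand $\exp(\sum_lL_l)$ and truncate by total level, as in Smolyak's construction \cite{Smo63}:
\[
M^{[m]}=\sum_{k=0}^m\frac1{k!}\sum_{\substack{l_1,\dots,l_k\ge1\\ l_1+\dots+l_k\le m}}L_{l_1}\cdots L_{l_k},\qquad
\CC^{[m]}=\frac\nu2\int_0^T|u|^2dt+\frac12\int|X^{(m)}|^2d\mu .
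\]

\begin{lem}\label{lem:exp}
For every admissible $u$, we have $|J_h(u)-\EE[M^{[m]}\CC^{[m]}]|\le K\e$.
\end{lem}

\begin{proof}
By \eqref{Z} and \eqref{v}, for $p\ge2$,
\begin{equation}\label{Xl}
\|X(t)-X^{(l)}(t)\|_p\le K\sqrt p\,2^{-l/4}.
\end{equation}
In particular, $\Lambda_l\to\log M$ in $L^2$. Since $h$ is bounded and Lipschitz, for $l\ge2$ we have
\[
\|h(X^{(l)}(t))-h(X^{(l-1)}(t))\|_p\le\min\{2,K\sqrt p\,2^{-l/4}\}\le Kp^{1/4}2^{-l/8}.
\]
We use the inequality $\|\int_0^T\qv{f,dY}\|_p\le2\sqrt p\,\|(\int_0^T|f|^2dt)^{1/2}\|_p$, valid for bounded progressive $f$ and $p\ge2$ \cite{CK91}. With Minkowski's inequality it yields $\|L_l\|_p\le Kp^{3/4}2^{-l/8}$. This also holds for $l=1$, because $|h|\le1$.

Hence $\Sigma=\sum_{l\ge1}2^{l/16}|L_l|$ satisfies $\|\Sigma\|_p\le Kp^{3/4}$. Summing the exponential series gives $\EE e^{4\Sigma}\le K$. The expansion of $M=\exp(\sum_lL_l)$ therefore converges absolutely almost surely. Every omitted term has total level greater than $m$, so
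\[
|M-M^{[m]}|\le2^{-m/16}e^{\Sigma},\qquad \|M-M^{[m]}\|_2\le K\e .
\]
Finally, $\|\CC^{[m]}\|_2\le K$, and \eqref{Xl} gives $\|\CC(u)-\CC^{[m]}\|_2\le K\e$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{rem}
Since $|M^{[m]}|\le e^\Sigma$, the variable $M^{[m]}\CC^{[m]}$ has bounded variance. So under (H1), plain Monte Carlo estimates the cost of any \emph{one} given control with $\e^{-K}$ evaluations, for every $\beta\ge0$. The exponential cost in Theorem \ref{thm:main} comes from the optimization.
\end{rem}

We now multiply out $M^{[m]}\CC^{[m]}$. Each $L_l$ is a sum of at most $4d\,2^l$ terms. Each term is a component of $h$, or $|h|^2$, at a single point, multiplied by a signed increment of a component of $Y$ or by a constant of size at most $T$. There are $2^m$ tuples $(l_1,\dots,l_k)$ in $M^{[m]}$, so it has at most $(16d)^m$ terms. The factor $\CC^{[m]}$ has at most $2^m+2$ terms. Thus
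\[
M^{[m]}\CC^{[m]}=\sum_{\iota\in\CI}c_\iota(Y,u)\,f_\iota(\Xi_\iota X),\qquad \#\CI\le\e^{-K},
\]
with the following properties.
\begin{itemize}
\item[(a)] The map $\Xi_\iota$ sends a path $x$ to a finite list $(P_{l_i}x(t_i))_i$. Here $1\le l_i\le m$, each $t_i$ is a multiple of $T2^{-l_i}$, and $\sum_il_i\le2m$.
\item[(b)] The function $f_\iota$ is a product of components of $h$ and values of $|h|^2$ at entries of the list, possibly times the squared norm of one entry. Hence $\|f_\iota(\Xi_\iota Z)\|_4\le K$.
\item[(c)] The coefficient $c_\iota$ does not depend on $h$. For a term of order $k$, H\"older's inequality gives $\EE\max_{\bu\in\CA}|c_\iota(Y,\bu)|\le K(K\sqrt k)^k/k!\le K$.
\end{itemize}
Since $Z$ is $\PP$-independent of $(Y,u)$, Lemma \ref{lem:exp} shows that every simple control satisfies
\begin{equation}\label{table}
\Big|J_h(u)-\EE\sum_{\iota\in\CI}c_\iota(Y,u)\Phi_\iota(u)\Big|\le K\e,\qquad
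\Phi_\iota(\bu):=\EE f_\iota\big(\Xi_\iota(Z+v^{\bu})\big),\quad\bu\in\CA .
\end{equation}
It is therefore enough to estimate the finite table $\Phi$.

\subsection{Change of measure at finitely many times}
By (a), each term samples the high modes at only a few times. The next lemma shows that each sampling time contributes a bounded amount per band, however the times are spaced.

\begin{lem}\label{lem:CM}
For every $\iota\in\CI$ and $\bu\in\CA$, there is a linear function $G$ of $\Xi_\iota Z$, not depending on $h$, such that
\begin{equation}\label{IS}
\Phi_\iota(\bu)=\EE\big[f_\iota(\Xi_\iota Z)\,e^{G-\frac12\Var G}\big]
\end{equation}
and
\begin{equation}\label{energy}
\Var G\le\mathcal E:=\begin{cases}K\log(1/\e),&\beta\le s+1,\\ Kn^{2(\beta-s-1)},&\beta>s+1.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
Both $Z$ and $v^\bu$ vanish at time zero. The list $\Xi_\iota Z$ records each mode in band $j$ exactly at the positive times in $\CT_j=\{t_i>0:l_i\ge j\}$. For $\tau\in\CT_j$, let $\tau-\ell$ be its predecessor in $\CT_j\cup\{0\}$. For $k$ in band $j$, put
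\[
\xi_{k,\tau}=Z_k(\tau)-e^{-k^2\ell}Z_k(\tau-\ell).
\]
These are independent centered Gaussian variables. They are linear functions of $\Xi_\iota Z$ and determine it. Replacing $Z$ by $Z+v^\bu$ shifts them. Their variances and shifts are
\[
\sigma_{k,\tau}^2=k^{-2\beta}\int_0^\ell e^{-2k^2r}dr,\qquad y_{k,\tau}=\int_0^\ell e^{-k^2r}\bu_k(\tau-r)\,dr .
\]
So \eqref{IS} holds with $G=\sum y_{k,\tau}\xi_{k,\tau}/\sigma_{k,\tau}^2$, and $\Var G=\sum y_{k,\tau}^2/\sigma_{k,\tau}^2$.

Apply the Cauchy--Schwarz inequality with weight $e^{-k^2r}$, and use $\int_0^\ell e^{-k^2r}dr\le2\int_0^\ell e^{-2k^2r}dr$. This gives
\[
\frac{y_{k,\tau}^2}{\sigma_{k,\tau}^2}\le2k^{2\beta}\int_0^\ell e^{-k^2r}\bu_k(\tau-r)^2dr .
\]
Since $|\Pi_j\bu|^2\le4^{-js}$, the sum of the right side over band $j$ is at most $8\cdot4^{j(\beta-s-1)}$. It is zero for $j>b$. Hence
\[
\Var G\le8\sum_{j=0}^b4^{j(\beta-s-1)}\,\#\CT_j .
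\]
If $\beta\le s+1$, we use $\sum_j\#\CT_j\le\sum_i(l_i+1)\le4m$. If $\beta>s+1$, we use $\#\CT_j\le4m/(j+1)$ and obtain
\[
\Var G\le32m\sum_{j=0}^b\frac{4^{j(\beta-s-1)}}{j+1}\le K\,\frac m{b+1}\,4^{b(\beta-s-1)} .
\]
In both cases \eqref{energy} follows from \eqref{param}.
\end{proof}

\section{Algorithms for the upper bounds}\label{sec:alg}

\subsection{Sampling uncontrolled paths}
Assume (H1). As in Rust's method \cite{Rus97}, a single sample serves all controls through likelihood ratios. We use the median of means \cite{NY83} to estimate all entries of the table at once.

By \eqref{IS}, property (b), and the Cauchy--Schwarz inequality, each $\Phi_\iota(\bu)$ is the mean of a variable with second moment at most $K_1e^{3\mathcal E}$, for a constant $K_1$. By property (c), we may choose $\eta=\e^{K}$ so that
\begin{equation}\label{eta}
\eta\sum_{\iota\in\CI}\EE\max_{\bu\in\CA}|c_\iota(Y,\bu)|\le\e .
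\end{equation}
Put $S_1=\lceil4K_1e^{3\mathcal E}\eta^{-2}\rceil$ and $S_2=\lceil8\log(\#\CI\,\#\CA/\e)\rceil$.

\begin{Algorithm}\label{alg}\leavevmode
\begin{itemize}
\item[(1)] From the seed, generate $S_2$ groups of $S_1$ independent copies of $Z$ on the grid of mesh $\kappa$.
\item[(2)] For each copy, evaluate $h(P_lZ(iT2^{-l}))$ for $1\le l\le m$ and $0\le i<2^l$.
\item[(3)] For each $(\iota,\bu)$, average the variable in \eqref{IS} within each group. Let $\widehat\Phi_\iota(\bu)$ be a median of the group averages.
\item[(4)] With $\widehat\Phi$ held fixed, output a simple control that minimizes $\EE\sum_\iota c_\iota(Y,u)\widehat\Phi_\iota(u)$.
\end{itemize}
\end{Algorithm}

Step (4) has finitely many stages and actions, and its noise consists of the Gaussian increments of $Y$. Backward induction, with a fixed rule for ties, gives a minimizer that depends measurably on $\widehat\Phi$. It needs no further evaluations.

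\begin{prop}\label{prop:MC}
Under {\rm(H1)}, Algorithm \ref{alg} has error at most $K\e$ and uses at most $\e^{-K}e^{3\mathcal E}$ evaluations.
\end{prop}

\begin{proof}
By Chebyshev's inequality, each group average is within $\eta$ of $\Phi_\iota(\bu)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\eta$ with probability at most $e^{-S_2/8}$. So, with probability at least $1-\e$, all entries of the table are accurate to $\eta$.

For such seeds, \eqref{table} and \eqref{eta} show that the objective in step (4) is within $K\e$ of $J_h$ on all simple controls. By Lemma \ref{lem:simple}, the output then costs at most $V(h)+K\e$. For the remaining seeds it costs at most $K$, by \eqref{v}. Averaging over the seed bounds the error. The number of evaluations is at most $2^{m+1}S_1S_2$, and $S_2\le\e^{-K}$ by \eqref{paths}.
\end{proof}

\subsection{Covering the reachable states}
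When $\beta\ge s+3/2$, it suffices to tabulate $h$ on a net. We keep $b$ and $n$ from \eqref{param}, also under (H2). Let $\mathcal K$ be the set of all admissible controls under (H1). Under (H2), let it be the set of $P_bH$-valued admissible controls with $\|q(u)\|_4\le K_0$.

\begin{lem}\label{lem:proj}
If $\beta\ge s+3/2$ and $h\in\CH$, then $\inf_{\mathcal K}J_h\le V(h)+K\e$.
\end{lem}

\begin{proof}
Only (H2) needs proof, and there $n^{-4}\le\e$. By Lemma \ref{lem:transfer}, it suffices to consider controls $u$ with $\|q(u)\|_4\le K_0$. Put $u^\perp=(I-P_b)u$ and $z^2=\EE^{h,u}q(u^\perp)$. Since $q(u)=q(P_bu)+q(u^\perp)$, we have $P_bu\in\mathcal K$. Moreover,
\[
\CC(P_bu)=\CC(u)-q(u^\perp)-\int\qv{(I-P_b)Z,v^{u^\perp}}\,d\mu .
\]
By \eqref{Z}, this gives $\EE^{h,u}\CC(P_bu)\le J_h(u)-z^2+Kn^{-2}z$. Young's convolution inequality gives
\[
\int_0^T|v^{u^\perp}|^2dt\le n^{-4}\int_0^T|u^\perp|^2dt\le2n^{-4}q(u^\perp).
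\]
So, by the first inequality of Lemma \ref{lem:stab}, passing from $\QQ^{h,u}$ to $\QQ^{h,P_bu}$ changes the mean of $\CC(P_bu)$ by at most $Kn^{-2}z$. Therefore
\[
J_h(P_bu)\le J_h(u)-z^2+Kn^{-2}z\le J_h(u)+Kn^{-4}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:net}
Let $\beta\ge s+3/2$. There is an algorithm with error at most $K\e$ and $N$ evaluations, where $\log N\le Kn$ under {\rm(H1)} and $\log N\le Kn\log(1/\e)$ under {\rm(H2)}.
\end{prop}

\begin{proof}
We first construct a finite set $\CN\subset P_bH$ of the stated size such that
\begin{equation}\label{net}
\big\|\min\{1,\dist(X^u(t),\CN)\}\big\|_4\le K\e\qquad\text{for all }u\in\mathcal K,\ t\le T .
\end{equation}
In both cases $\|(I-P_b)X^u(t)\|_4\le K\e$, by \eqref{Z} and, under (H1), by \eqref{v}. It remains to approximate $P_bX^u(t)$.

Under (H1), on the event in \eqref{chi} we have
\[
|\Pi_jX^u(t)|\le K2^{-j(s+2)}2^{(b-j)/2},\qquad 0\le j\le b .
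\]
The space $\Pi_jH$ has dimension at most $2^j$. By the volume bound, its ball of this radius has a net of mesh $2^{-b(s+2)}2^{j-b}$ with at most $\exp(K2^j(1+b-j))$ points. Let $\CN$ be the product of these nets. Its mesh is at most $2\e$, and
\[
\log\#\CN\le K\sum_{j\le b}2^j(1+b-j)\le Kn .
\]
The exceptional event has probability at most $e^{-n}\le K\e^4$, so \eqref{net} holds.

Under (H2), let $\CN$ be an $\e$-net of the ball of radius $1/\e$ in $P_bH$, with $\log\#\CN\le Kn\log(1/\e)$. For $u\in\mathcal K$ we have $\|X^u(t)\|_4\le K$, because $|v^u(t)|^2\le2Tq(u)$. Hence $\PP(|X^u(t)|>1/\e)\le K\e^4$, and \eqref{net} holds again.

Now evaluate $h$ on $\CN$. Let $\widehat h(x)$ be the value at a nearest point of $\CN$, with ties broken in a fixed order and components rounded toward zero to multiples of $\e$. This is a Borel sensor bounded by one. By \eqref{net} and Lemma \ref{lem:stab}, $|J_h-J_{\widehat h}|\le K\e$ on $\mathcal K$. Only finitely many functions $\widehat h$ can occur. For each of them, fix in advance an $\e$-minimizer of $J_{\widehat h}$ on $\mathcal K$, and output it when that function occurs. Lemma \ref{lem:proj} bounds the error by $K\e$.
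\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:free}]
Both lower bounds follow from Proposition \ref{prop:low}. For the upper bounds, replace $\e$ by $\e/K$ in the preceding constructions. Proposition \ref{prop:MC}, with \eqref{energy} and \eqref{param}, proves Theorem \ref{thm:main}(i), and the upper bound in (ii) for $s+1<\beta<s+3/2$. Proposition \ref{prop:net} proves the upper bound in (ii) for $\beta\ge s+3/2$, and the upper bound in Theorem \ref{thm:free}.
\end{proof}

\section{Concluding remarks}\label{sec:con}

Under (H1), the spatial smoothness of the noise decides whether polynomially many sensor evaluations suffice. The threshold is $\beta=s+1$, and above it we have found the exact order of $\log N(\e)$. For unconstrained controls and $\beta\ge7/2$, the best worst-case error with $N$ evaluations lies between $c(\log N)^{-4}$ and $K(\log\log N/\log N)^4$ for large $N$.

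Several questions remain. Our upper bounds count evaluations only. The algorithms use a great deal of arithmetic, and we have not optimized the exponent in Theorem \ref{thm:main}(i). The lower bounds are worst-case statements, and the hard sensors depend on $N$ and have large second derivatives. They do not exclude faster rates for a fixed sensor, such as the one tested in \cite{BCQ25}, or for classes with uniformly bounded second derivatives. Finally, for unconstrained controls we have no matching upper bound when $3<\beta<7/2$, and we make no claim when $\beta\le3$. Short control pulses are then available, and they may move the threshold.

\begin{thebibliography}{99}

\bibitem{ABYZ20} R. Archibald, F. Bao, J. Yong, and T. Zhou, \emph{An efficient numerical algorithm for solving data driven feedback control problems}, J. Sci. Comput. 85 (2020); arXiv:2006.03047.

\bibitem{BCQ25} F. Bao, Y. Cao, and H. Qian, \emph{Numerical approximations for partially observed optimal control of stochastic partial differential equations}, arXiv:2504.00381 (2025).

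\bibitem{BT74} Y. Bar-Shalom and E. Tse, \emph{Dual effect, certainty equivalence, and separation in stochastic control}, IEEE Trans. Automat. Control 19 (1974), 494--500.

\bibitem{Bel26} D. Belomestny, \emph{When does noise make optimal planning easier?}, arXiv:2612.32437 (2026).

\bibitem{Bra22} R. L. Bray, \emph{A comment on ``Using randomization to break the curse of dimensionality''}, Econometrica 90 (2022), 1915--1929.

\bibitem{CQY25} Y. Cao, H. Qian, and G. Yin, \emph{Optimal control of stochastic partial differential equations with partial observations: stochastic maximum principles and numerical approximation}, arXiv:2504.14431 (2025).

\bibitem{CK91} E. Carlen and P. Kr\'ee, \emph{$L^p$ estimates on iterated stochastic integrals}, Ann. Probab. 19 (1991), 354--368.

\bibitem{CT89} C.-S. Chow and J. N. Tsitsiklis, \emph{The complexity of dynamic programming}, J. Complexity 5 (1989), 466--488.

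\bibitem{CDMR09} J. Creutzig, S. Dereich, T. M\"uller-Gronbach, and K. Ritter, \emph{Infinite-dimensional quadrature and approximation of distributions}, Found. Comput. Math. 9 (2009), 391--429.

\bibitem{FGS17} G. Fabbri, F. Gozzi, and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.

\bibitem{Gar73} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}, Benjamin, 1973.

\bibitem{Gil08} M. B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res. 56 (2008), 607--617.

\bibitem{GM17} F. Gozzi and F. Masiero, \emph{Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing}, SIAM J. Control Optim. 55 (2017); arXiv:1607.06502.

\bibitem{LTY26} M. Lauri\`ere, X. Tan, and J. Yang, \emph{Particle methods with deep learning for stochastic control under partial observation}, arXiv:2606.09055 (2026).

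\bibitem{LSAB24} S. Liang, H. Sun, R. Archibald, and F. Bao, \emph{Convergence analysis for a stochastic maximum principle based data driven feedback control algorithm}, arXiv:2405.20182 (2024).

\bibitem{MZ26} L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel, \emph{Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations}, arXiv:2610.33412 (2026).

\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Rus97} J. Rust, \emph{Using randomization to break the curse of dimensionality}, Econometrica 65 (1997), 487--516.

\bibitem{Smo63} S. A. Smolyak, \emph{Quadrature and interpolation formulas for tensor products of certain classes of functions}, Soviet Math. Dokl. 4 (1963), 240--243.

\bibitem{TWW88} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.

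\end{thebibliography}
\end{document}
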